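\documentclass[letterpaper,10pt]{article}
\usepackage{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{times}
\usepackage{algorithm,algorithmic}
\usepackage[colorlinks=true,citecolor=blue]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{fact}{Fact}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Pro}{\mathbb{P}}
\newcommand{\eps}{\varepsilon}
\newcommand{\norm}[1]{\lVert#1\rVert}
\newcommand{\abs}[1]{\lvert#1\rvert}
\newcommand{\ip}[2]{\langle#1,#2\rangle}
\DeclareMathOperator{\vol}{vol}
\DeclareMathOperator{\sign}{sign}
\DeclareMathOperator{\conv}{conv}
\DeclareMathOperator{\diam}{diam}
\DeclareMathOperator*{\avg}{avg}

\title{The Query Complexity of Convex Optimization\\ with Pairwise Comparisons}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
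In preference-based learning, an optimizer often observes only which of two candidates is better. We determine how many such comparisons are needed to minimize a convex function of $d$ variables to high accuracy. On every convex body, the randomized query complexity of reaching relative error $\eps$ is $\Theta(d^2\log(1/\eps))$ for all $\eps\le d^{-C_0}$, where $C_0$ is an absolute constant. The upper bound holds for all $\eps\le 1/2$ and needs no smoothness. Earlier cutting-plane methods lose at least a logarithmic factor, because they measure every coordinate of every cut to high precision. Our method predicts each cut from the previous ones and spends, on average, a constant number of comparisons per coordinate. For the lower bound, we show that a successful algorithm must bring about roughly $d^2$ independent near-ties between the pieces of a nonsmooth function, and that each costs about $\log(1/\eps)$ bits. The results concern the number of queries; the algorithm is not computationally efficient.
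\end{abstract}

\section{Introduction}
People find it easier to choose between two options than to score them. For this reason, many learning systems are tuned from pairwise preferences. The basic theoretical model is convex optimization with a \emph{comparison oracle}: the learner submits two points and is told which has the smaller loss~\cite{JNR12,SKM21,KNT21,ZL24}.

With gradients, the cost of high accuracy is classical. Reaching relative error $\eps$ in dimension $d$ takes $\Theta(d\log(1/\eps))$ queries when $\eps$ is small, and the center-of-gravity method attains this bound~\cite{Lev65,New65,NY83}. With exact function values, finite differences turn this into $O(d^2\log(1/\eps))$ queries. However, each of those queries returns a real number, while a comparison returns about one bit.

The usual remedy is to recover the direction of each gradient by bisection. This costs at least an extra factor $\log d$, and the factor has a geometric cause. A convex body in isotropic position can contain points at distance of order $d$ from its centroid. Suppose that we round the unit normal of a cut to a constant number of bits per coordinate. Even if the rounding is unbiased, the cut moves by about $\sqrt d$ at such a point, whereas a cutting-plane method tolerates only a constant displacement.

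Lower bounds face a different obstacle. An approximate minimizer is described by $O(d\log(1/\eps))$ bits, so counting the possible outputs loses a factor $d$. We are left with two questions.
\begin{quote}
\emph{Can a cutting-plane method run on a \textbf{constant number of comparisons per coordinate}? Does every additional digit of accuracy \textbf{require order $d^2$ comparisons}?}
\end{quote}

\subsection{Our Contributions}
We answer both questions in the affirmative.
\begin{itemize}
\item \textbf{An Optimal Algorithm}: For every convex body, every continuous convex function on it, and every $\eps\le1/2$, we reach relative error $\eps$ with $O(d^2\log(1/\eps))$ comparisons (Theorem~\ref{thm:upper}). The hidden constant is absolute.
\item \textbf{Compression of Cutting Planes}: The main tool is a sequential code for cuts that can be read through comparisons. A single cut may be expensive. We show that its excess cost is paid for by the decrease of two volumes, and that the total decrease is bounded (Lemma~\ref{lem:code}).
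\item \textbf{A Matching Lower Bound}: On every convex body and for $\eps\le d^{-C_0}$, every randomized algorithm needs $\Omega(d^2\log(1/\eps))$ comparisons (Theorem~\ref{thm:lower}).
\end{itemize}

\subsection{Related Work}
The nearest results are cutting-plane methods driven by comparisons. Karabag, Neary and Topcu~\cite{KNT21} use the ellipsoid method with $\widetilde O(d^4)$ queries. Zhang and Li~\cite{ZL24} reduce this to $\widetilde O(d^2)$ for smooth functions. Richt\'arik and Mahran~\cite{RM26} give the explicit bound $O(d^2\log A\log(dA))$, where $A$ is the smoothness constant times the squared radius divided by the accuracy. For nonsmooth functions, Protasov~\cite{Pro96} gives a deterministic method with $O(d^2\log d\,\log(1/\eps))$ function values. Bisection on each cut to precision $1/\mathrm{poly}(d)$ leads to the same count for comparisons, and we regard that count as the benchmark for our upper bound. Comparison oracles are studied under other assumptions on the objective or the noise in~\cite{JNR12,SKM21,SX26}.

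Lower bounds that are nearly quadratic in $d$ are recent. Kerger~\cite{Ker26} proves one for deterministic algorithms with exact values. His hard functions are maxima of linear forms whose minimizer depends on all the pieces, and ours share this feature. A lower bound for smooth functions, optimal up to logarithms for $A\le d^2$, is recorded in~\cite{RM26}, where it is derived from work of Dorn et al. These bounds concern inverse polynomial accuracy and lose logarithmic factors. Basu, Kerger and Molinaro~\cite{BKM25} prove quadratic lower bounds for constrained problems in which one reads single bits of gradients and separating hyperplanes. That oracle cannot compare two distant points. We know of no earlier bound of order $d^2\log(1/\eps)$ for comparisons, in either direction.

Several of our ingredients are standard. Replacing hard cuts by log-concave reweighting is used for corrupted contextual search by Paes Leme, Podimata and Schneider~\cite{PPS22}. Dithered quantization followed by entropy coding is studied by Ziv~\cite{Ziv85}, and unbiased quantization is common in stochastic gradient methods~\cite{AGL17}. We use Bayesian mixtures for prediction under logarithmic loss~\cite{CL06}, and the alphabetic codes of Gilbert and Moore~\cite{GM59}. The observation that a convex function is almost affine near a random point is used in the same way by Lee, Sidford and Vempala~\cite{LSV18}.

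\section{Preliminaries}
Let $d\ge2$ and let $X\subset\R^d$ be a known convex body, that is, a compact convex set with nonempty interior. The unknown function $f:X\to\R$ is continuous and convex. A \emph{comparison} of $x,x'\in X$ returns $\sign(f(x)-f(x'))\in\{-1,0,1\}$. A point $x\in X$ is \emph{$\eps$-optimal} if
\[
f(x)-\min_X f\le\eps\,\big(\max_X f-\min_X f\big).
\]
Let $Q(X,\eps)$ be the least $T$ such that some randomized algorithm makes at most $T$ comparisons and, for every $f$, returns an $\eps$-optimal point with probability at least $2/3$. Computation between queries is free.

We write $n=d+1$, and $\bar y=(y,1)\in\R^n$ for $y\in\R^d$. The norm $\norm{\cdot}$ is Euclidean, and $\norm{v}_S^2=v^\top Sv$. Logarithms are natural unless a base is shown. The letters $c,C$ denote positive absolute constants that may change between occurrences. For an origin-symmetric convex body $B\subset\R^n$, let $L(B)$ be the positive definite matrix such that $\{v:\norm{L(B)v}\le1\}$ is the ellipsoid of least volume containing $B$. If $B$ is the unit ball of a norm $N$, then $\norm{L(B)v}\le N(v)$ for all $v$.

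We use four published facts.
\begin{fact}[Kashin~\cite{Kas77}; see {\cite[Lecture 4]{Bal97}}]\label{fact:kashin}
There is an absolute constant $\kappa\in(0,1]$ such that, for every $d$, some unit vectors $\omega_1,\dots,\omega_{2d}\in\R^d$ satisfy
$\kappa\norm{h}\le\frac1{2\sqrt d}\sum_{i}\abs{\ip{h}{\omega_i}}\le\norm h$ for all $h\in\R^d$.
\end{fact}
\begin{fact}[John~\cite{Joh48}]\label{fact:john}
If $L(B)=I$, there are unit vectors $v_i\in B$ and weights $c_i>0$ with $\sum_ic_iv_iv_i^\top=I$. Also, every convex body in $\R^d$ has an affine image that contains the unit ball and lies in the concentric ball of radius $d$.
\end{fact}
\begin{fact}[Rogers and Shephard~\cite{RS57}]\label{fact:rs}
$\vol(X-X)\le4^d\vol(X)$.
\end{fact}
\begin{fact}[see {\cite[Section 5]{LV07}}]\label{fact:lc}
Let $Z$ be a nonconstant affine function of a random vector with a log-concave density, and let $\sigma^2$ be its variance. The density of $Z$ is at most $1/\sigma$, and $\Pro(\abs Z>u\sqrt{\E Z^2})\le e^{1-u}$ for all $u>0$.
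\end{fact}

\section{Optimization with Comparisons}
We first describe the method with \emph{sign queries}. At a point $x$ where $f$ is differentiable, a sign query in direction $u$ tells us whether $\ip{\nabla f(x)}u\ge0$. Later we replace each sign query by one comparison. We fix $\delta=\kappa/100$, a small absolute constant $\eta>0$ (chosen in Lemma~\ref{lem:progress}), and the convex function
\[
\varphi(z)=z+\max\{z,0\}.
\]

\begin{algorithm}[!t]
\caption{$\textsc{Quantize}(L,\rho)$}\label{alg:quantize}
\begin{algorithmic}[1]
\REQUIRE A positive definite matrix $L$, a positive density $\rho$ on $\R^n$, and threshold queries ``is $\ip bv\ge\theta$?'' to an unknown $b\in\R^n$.
\STATE Draw $s$ uniformly from $[0,1)^n$. Partition $\R^n$ into the cells $\delta L\,(k+s+[0,1)^n)$, $k\in\Z^n$.
\STATE Find the cell containing $b$, one coordinate of $k$ at a time, by the $\rho$-weighted bisection of Lemma~\ref{lem:quantize}.
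\RETURN a uniformly random point of that cell.
\end{algorithmic}
\end{algorithm}

\begin{algorithm}[!t]
\caption{Cutting Planes with Predicted Cuts}\label{alg:main}
\begin{algorithmic}[1]
\STATE Set $W_1\equiv1$ on $X$. Let $N_0$ be the norm with unit ball $\conv\{\pm\bar y:y\in X\}$.
\FOR{block $j=0,1,2,\dots$}
\STATE Let $B_j$ be the unit ball of $N_j$, and $L_j=L(B_j)$.
\FOR{round $t=jn+1,\dots,(j+1)n$}
\STATE Let $p_t\propto W_t$ have mean $\mu_t$ and covariance $\Sigma_t$, and put $S_t=\E_{y\sim p_t}[\bar y\bar y^\top]$.
\STATE Draw $x_t$ uniformly from $\mu_t+[-r_t,r_t]^d$. Write $g_t=\nabla f(x_t)$.
\STATE Draw a uniformly random orthogonal matrix $O_t$. Query the directions $u_i=\Sigma_t^{1/2}O_t\omega_i$, and set $u_0=\frac1{2\sqrt d}\sum_{i=1}^{2d}\sign(\ip{g_t}{u_i})\,u_i$. This defines the vector $b_t$ in~\eqref{eq:cut}.
\STATE Estimate $b_t$ by $\tilde b_t=\textsc{Quantize}(L_j,\rho_t)$, with $\rho_t$ from~\eqref{eq:predictor}.
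\STATE Estimate $b_t$ by $\hat b_t=\textsc{Quantize}(M_t,\rho_t')$, with $M_t,\rho'_t$ from~\eqref{eq:refine}.
\STATE Set $W_{t+1}(y)=W_t(y)\exp\big(-\eta\,\varphi(\ip{\hat b_t}{\bar y})\big)$.
\ENDFOR
\STATE Set $N_{j+1}(v)=\frac12N_j(v)+\frac1n\sum_{t=jn+1}^{(j+1)n}\abs{\ip{\tilde b_t}{v}}$.
\ENDFOR
\end{algorithmic}
\end{algorithm}

Algorithm~\ref{alg:quantize} returns an unbiased estimate of a vector. The matrix $L$ fixes the shape of the error. The density $\rho$ affects only the cost, which is small when $\rho$ predicts the vector well.

Algorithm~\ref{alg:main} keeps a log-concave weight $W_t$ on $X$ and queries near its mean. In line 6, $r_t>0$ is the largest number such that $\mu_t+[-2r_t,2r_t]^d\subset X$ and $r_t\sqrt d\le\delta\sqrt{\lambda_{\min}(\Sigma_t)}$. A convex function is differentiable almost everywhere, so $g_t$ exists almost surely. In line 7 a zero counts as positive. When $g_t\neq0$, the normalized cut is
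\begin{equation}\label{eq:cut}
b_t=\frac{\kappa}{\ip{g_t}{u_0}}\big(g_t,-\ip{g_t}{x_t}\big),\qquad\text{so that}\qquad
\ip{b_t}{\bar y}=\kappa\,\frac{\ip{g_t}{y-x_t}}{\ip{g_t}{u_0}} .
\end{equation}
Fact~\ref{fact:kashin} gives
\begin{equation}\label{eq:scale}
\kappa\norm{g_t}_{\Sigma_t}\le\ip{g_t}{u_0}\le\norm{g_t}_{\Sigma_t}.
\end{equation}
A threshold query to $b_t$ is a single sign query, because for $v=(v',v_n)\in\R^d\times\R$,
\begin{equation}\label{eq:threshold}
\ip{g_t}{\kappa(v'-v_nx_t)-\theta u_0}=\ip{g_t}{u_0}\,\big(\ip{b_t}v-\theta\big).
\end{equation}

The first estimate of $b_t$ uses a predictor. For an invertible $n\times n$ matrix $V$, consider the density
\[
q(b\mid V)=2^{-n}\abs{\det V}\exp(-\norm{V^\top b}_1).
\]
It describes cuts that take small values on the columns of $V$. Let $\pi_j$ be the law of a matrix with independent columns, each uniform on $2B_j$. In round $t$ of block $j$ we use the posterior mixture
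\begin{equation}\label{eq:predictor}
\rho_t(b)=\frac{\int q(b\mid V)\prod_{jn<s<t}q(\tilde b_s\mid V)\,d\pi_j(V)}{\int\prod_{jn<s<t}q(\tilde b_s\mid V)\,d\pi_j(V)} .
\end{equation}
The second estimate refines the first so that its error is also small under $p_t$. Let $c_t$ minimize $\norm c_{S_t}$ subject to $\norm{L_j^{-1}(c-\tilde b_t)}\le\delta\sqrt n$, and put
\begin{equation}\label{eq:refine}
M_t=(L_j^{-2}+nS_t)^{-1/2},\qquad \rho_t'(b)=q(b-c_t\mid M_t^{-1}).
\end{equation}

\subsection{Analysis}
\subsubsection{Sign Queries}
Algorithm~\ref{alg:main} does not depend on $\eps$. The following theorem bounds its cost at every accuracy.
\begin{theorem}\label{thm:sign}
Let $\eps\in(0,1/2]$, and run Algorithm~\ref{alg:main} with exact sign queries. Before it first draws an $\eps$-optimal point, it completes at most $Cd\log(1/\eps)$ rounds and makes at most $Cd^2\log(1/\eps)$ sign queries, both in expectation.
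\end{theorem}
The proof is in Appendix~\ref{app:sign} and has two parts. The first shows that good points survive. The error of a cut at a point $y$ is of order $\delta N_j(\bar y)$, and $N_j(\bar y)$ is a running average of the distances from $y$ to recent cuts. A good point lies on the correct side of every true cut, and $\varphi$ rewards it in proportion to its distance from the cut. So a good point suffers large errors only after it has collected even larger rewards.

The second part bounds the cost of measuring cuts this accurately. At the end of block $j$, the cuts of that block are small on average at every point of $B_{j+1}$. In hindsight, they would all have been predicted well by any $V$ with columns in $B_{j+1}$ and nearly maximal determinant. The mixture~\eqref{eq:predictor} competes with these matrices, and the cost of the block is of order
\[
Cn^2+n\log\frac{\vol B_j}{\vol B_{j+1}}+n\log\frac{\det L_{j+1}}{\det L_j}.
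\]
These terms telescope. The first part keeps $N_j$ small at good points, which bounds their sum by $O(d^2\log(1/\eps))$.

\subsubsection{Comparisons}
We now answer a sign query in direction $u$ by comparing $x_t+hu$ with $x_t$ for a very small $h>0$.
\begin{theorem}\label{thm:upper}
For every convex body $X\subset\R^d$ and every $\eps\in(0,1/2]$, we have $Q(X,\eps)\le Cd^2\log(1/\eps)$.
\end{theorem}
The proof is in Appendix~\ref{app:upper}. Since $x_t$ is random, $f$ is almost affine at a scale that the algorithm can compute without knowing $f$. Since the grids and rotations are random, no query is too close to a tie. Taking $h$ small costs no extra queries. The failure probability can be reduced to any $p$ by repeating the algorithm $O(\log(1/p))$ times and comparing the outputs.

\section{A Matching Lower Bound}
Comparisons and $\eps$-optimality are invariant under affine maps. By Fact~\ref{fact:john} we may therefore assume that $X$ contains the unit ball and lies in the ball of radius $d$. Let $k=\lfloor d/2\rfloor$ and write $x=(u,w)\in\R^k\times\R^k$, ignoring the last coordinate if $d$ is odd. For $A=(a_1,\dots,a_k)$ with $a_i\in[0,1]^k$, define
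\begin{equation}\label{eq:hard}
f_A(x)=\max_{i\le k}\ell_i(x;A),\qquad
\ell_i(x;A)=u_i-\frac1k\sum_{l=1}^ku_l+\frac{\ip{a_i}w}{2k}+\frac{\norm w^2}2 .
\end{equation}
\begin{theorem}\label{thm:lower}
There are absolute constants $c,C_0>0$ such that, for every $d\ge2$, every convex body $X\subset\R^d$ and every $\eps\le d^{-C_0}$, we have $Q(X,\eps)\ge c\,d^2\log(1/\eps)$.
\end{theorem}
The proof is in Appendix~\ref{app:lower}. The minimizer of $f_A$ reveals $a_1+\dots+a_k$. Hence a successful transcript nearly determines each $a_i$ once the other vectors are fixed. This alone is not enough, since the sum has a short description. The additional structure is that a comparison is decided by the signs of affine functions that each involve at most \emph{two} of the $a_i$. A determinant inequality then shows that $A$ lies in a parallelepiped of volume $\eps^{\Omega(d^2)}$. After $T$ comparisons, this parallelepiped comes from a list of only $3^T(dT)^{O(d^2)}$ candidates, and the bound follows.

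On the unit ball, each $f_A$ is $2$-Lipschitz, and the proof uses only that the additive error is at most $2d^2\eps$. Thus our bounds also apply in the usual Lipschitz model. Minimizing a $1$-Lipschitz convex function on the unit ball to additive error $\eps\le d^{-C_0}$ takes $\Theta(d^2\log(1/\eps))$ comparisons.

\section{Conclusion}
At high accuracy, convex optimization from comparisons costs $\Theta(d^2\log(1/\eps))$ queries. This is exactly a factor $\Theta(d)$ more than with gradients, and of the same order as the center-of-gravity method with exact finite differences.

Several questions remain open. Our algorithm computes minimal ellipsoids and high-dimensional integrals, and we do not know whether the optimal query count can be reached in polynomial time, or deterministically. It also relies on exact comparisons of very close points. Independent errors of a fixed probability below $1/2$ can be removed by repetition, but this brings back a logarithmic factor. Finally, the lower bound uses nonsmooth functions and needs $\eps\le d^{-C_0}$. We do not determine the exact order for smooth functions or for larger $\eps$.

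\appendix
\section{Missing Proofs}
We begin with the guarantees of Algorithm~\ref{alg:quantize}, including the search that it uses in line 2.

\begin{lemma}\label{lem:quantize}
Fix $b\in\R^n$, and let $b'$ be the output of $\textsc{Quantize}(L,\rho)$.
\begin{enumerate}
\item[(a)] We have $b'-b=L\zeta$, where the coordinates of $\zeta$ are independent, have mean zero and lie in $[-\delta,\delta]$. In particular, $\E\abs{\ip{b'-b}v}\le\delta\norm{Lv}$ for every $v$.
\item[(b)] Let $Y=-\log\big(\delta^n\det(L)\,\rho(b')\big)$. Then $\E e^{-Y}\le1$, and the expected number of threshold queries is at most $2n+\E Y/\log2$.
\end{enumerate}
\end{lemma}
\begin{proof}
Because the shift $s$ is uniform, the position of $b$ within its cell is uniform. The position of $b'$ is uniform and independent of it. So $\zeta=\delta(U'-U)$ with $U,U'$ independent and uniform on $[0,1)^n$. The last claim of (a) follows from $\E\ip\zeta{Lv}^2\le\delta^2\norm{Lv}^2$.

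For (b), first consider an unknown integer $i$ and a positive probability vector $(P_l)_{l\in\Z}$. Put $m_l=\sum_{l'<l}P_{l'}+P_l/2$. This sequence is increasing, with limits $0$ and $1$. Hence, for $\theta\in(0,1)$, the question ``is $m_i\ge\theta$?'' has the form ``is $i\ge l$?''. Bisect $[0,1)$ with such questions until the current interval contains only one of the numbers $m_l$. All the others are at distance more than $P_i/2$ from $m_i$, so this takes at most $\log_2(1/P_i)+2$ questions.

The density $\rho$ induces a positive distribution on the cell indices $k\in\Z^n$. Find $k_1,\dots,k_n$ in turn, each time using the conditional distribution given the coordinates already found. The question ``is $k_i\ge l$?'' is the threshold query ``is $\ip b{L^{-1}e_i}\ge\delta(l+s_i)$?''. If $P$ is the $\rho$-mass of the cell of $b$, the total is at most $\log_2(1/P)+2n$. The cell has volume $\delta^n\det L$, so $P=\E[e^{-Y}\mid s]$. Thus $\E e^{-Y}\le1$, and Jensen's inequality gives $\log(1/P)\le\E[Y\mid s]$.
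\end{proof}

\subsection{Proof of Theorem~\ref{thm:sign}}\label{app:sign}
If $f$ is constant there is nothing to prove. Otherwise, rescale so that $\min f=0$ and $\max f=1$. Let $x^\star$ be a minimizer, and put
\[
G=x^\star+\eps(X-x^\star),\qquad\Lambda=\log(2/\eps).
\]
By convexity, $G\subset X$ and $f\le\eps$ on $G$. Also $\vol G=\eps^d\vol X$.

Fix a horizon $T$. Call round $t\le T$ \emph{active} if none of $x_1,\dots,x_t$ is $\eps$-optimal, and let $\tau$ be the number of active rounds. Whether round $t$ is active is determined before its two calls to \textsc{Quantize}. In an active round, $\ip{g_t}{y-x_t}\le f(y)-f(x_t)<0$ for $y\in G$. So $g_t\ne0$, and
\begin{equation}\label{eq:valid}
\ip{b_t}{\bar y}\le0\qquad\text{for all }y\in G.
\end{equation}
Let $J=\lceil\tau/n\rceil$. For the analysis only, if the last block is incomplete, we define $N_J$, $B_J$ and $L_J$ by restricting the sum in line 12 to active rounds.

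\begin{proof}[Proof of Theorem~\ref{thm:sign}]
Lemma~\ref{lem:survive} below shows that
\begin{equation}\label{eq:survive}
\E\tau\le Cd\Lambda,\qquad \E N_J(\bar y)\le C\Lambda\quad\text{for every }y\in G.
\end{equation}
In an active round, line 7 makes $2d$ queries, and line 9 makes $O(n)$ in expectation by Lemma~\ref{lem:progress}(b). For line 8, put $Y_t=-\log(\delta^n\det(L_j)\rho_t(\tilde b_t))$, where $j$ is the block of $t$. By Lemma~\ref{lem:quantize}(b), the negative parts of the $Y_t$ are integrable, and the expected number of queries in all active rounds is at most
\[
Cn\,\E\tau+\frac1{\log2}\,\E\sum_{t\le\tau}Y_t .
\]
Summing Lemma~\ref{lem:code} over the blocks gives
\begin{equation}\label{eq:telescope}
\sum_{t\le\tau}Y_t\le Cn^2J+n\log\frac{\vol B_0}{\vol B_J}+n\log\frac{\det L_J}{\det L_0}.
\end{equation}
By~\eqref{eq:survive}, $\E J\le C\Lambda$. It remains to bound the expectation of each logarithm by $Cn\Lambda$.

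\emph{Volumes.} The slice of $B_0$ with last coordinate $1-2s$ is $(1-s)X-sX$, which lies in a translate of $X-X$. By Fact~\ref{fact:rs}, $\vol B_0\le2\cdot4^d\vol X$. The body $B_J$ contains $\{s\bar y:y\in G,\ 0\le s\le1/N_J(\bar y)\}$. Hence, by Jensen's inequality,
\[
\vol B_J\ge\frac1n\int_GN_J(\bar y)^{-n}\,dy\ge\frac{\eps^d\vol X}{n}\Big(\avg_{y\in G}N_J(\bar y)\Big)^{-n},
\]
where $\avg$ is the uniform average. Concavity of the logarithm and~\eqref{eq:survive} now give
\[
\E\log\frac{\vol B_0}{\vol B_J}\le\log\big(2n\,4^d\eps^{-d}\big)+n\log(C\Lambda)\le Cn\Lambda .
\]

\emph{Determinants.} The absolute determinant is convex in each column. So its maximum over matrices with columns in $B_0$ is attained at columns $\bar y_1,\dots,\bar y_n$ with $y_i\in X$. By Lemma~\ref{lem:bases}, this maximum is at least $4^{-n}/\det L_0$. Put $y_i'=x^\star+\eps(y_i-x^\star)\in G$. The determinant is proportional to the volume of the simplex spanned by the points, so passing to the $y_i'$ multiplies it by $\eps^d$. Hadamard's inequality gives
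\[
4^{-n}\eps^d\,\frac{\det L_J}{\det L_0}\le\abs{\det(L_J\bar y_1',\dots,L_J\bar y_n')}\le\prod_{i=1}^nN_J(\bar y_i').
\]
The points $y_i'$ are not random, so~\eqref{eq:survive} yields $\E\log(\det L_J/\det L_0)\le Cn\Lambda$.

The expected number of queries in active rounds is therefore at most $Cn^2\Lambda$. No bound depends on $T$, and $\Lambda\le2\log(1/\eps)$. The theorem follows by monotone convergence as $T\to\infty$.
\end{proof}

The next lemma describes one round. The refinement is cheap, and it makes the total weight fall by a constant factor.

\begin{lemma}\label{lem:progress}
If $\eta$ is a sufficiently small absolute constant, the following hold in every active round $t$ of block $j$. Expectations are conditional on the history through line 7.
\begin{enumerate}
\item[(a)] For every $v$, both $\E\abs{\ip{\tilde b_t-b_t}v}$ and $\E\abs{\ip{\hat b_t-b_t}v}$ are at most $\delta N_j(v)$.
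\item[(b)] We have $\norm{b_t}_{S_t},\norm{\hat b_t}_{S_t}\le2$, and line 9 makes at most $Cn$ queries in expectation.
\item[(c)] We have $\int_XW_{t+1}\le e^{-\eta\kappa/32}\int_XW_t$.
\end{enumerate}
\end{lemma}
\begin{proof}
By~\eqref{eq:refine}, $M_t^2\preceq L_j^2$. So $\norm{M_tv}\le\norm{L_jv}\le N_j(v)$, and (a) follows from Lemma~\ref{lem:quantize}(a).

For $y\sim p_t$, equations~\eqref{eq:cut} and~\eqref{eq:scale} show that $\ip{b_t}{\bar y}$ has standard deviation in $[\kappa,1]$. Its mean has absolute value at most $\norm{x_t-\mu_t}_{\Sigma_t^{-1}}\le\delta$. So $\norm{b_t}_{S_t}\le1+\delta$. For every $v$,
\begin{equation}\label{eq:twonorms}
\norm{M_t^{-1}v}^2=\norm{L_j^{-1}v}^2+n\norm v_{S_t}^2 .
\end{equation}
Since $\norm{M_t^{-1}(\hat b_t-b_t)}\le\delta\sqrt n$, we get $\norm{\hat b_t-b_t}_{S_t}\le\delta$, and hence $\norm{\hat b_t}_{S_t}\le2$.

The vector $b_t$ satisfies the constraint in the definition of $c_t$. Therefore $\norm{c_t}_{S_t}\le2$ and $\norm{L_j^{-1}(b_t-c_t)}\le2\delta\sqrt n$. By~\eqref{eq:twonorms}, $\norm{M_t^{-1}(b_t-c_t)}^2\le17n$, and so $\norm{M_t^{-1}(\hat b_t-c_t)}_1\le5n$. The variable $Y$ of Lemma~\ref{lem:quantize}(b) is then at most $n\log(2/\delta)+5n$. This proves (b).

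For (c), fix $\hat b_t$ and let $Z=\ip{\hat b_t}{\bar y}$ with $y\sim p_t$. From here on, expectations are over $y$. The density $p_t$ is log-concave because $\varphi$ is convex. By the bounds above, $Z$ has mean $m$ with $\abs m\le2\delta$, standard deviation $\sigma\ge\kappa-\delta$, and $\E Z^2\le4$. Its density is at most $1/\sigma$ by Fact~\ref{fact:lc}, so $\E\abs{Z-m}\ge\sigma/4$. Since $\varphi$ is $2$-Lipschitz and $\delta=\kappa/100$,
\[
\E\varphi(Z)\ge\E\varphi(Z-m)-4\delta=\tfrac12\E\abs{Z-m}-4\delta\ge\frac{\kappa-\delta}8-4\delta\ge\frac\kappa{16}.
\]
The tail bound in Fact~\ref{fact:lc} gives $\E[Z^2e^{\abs Z/4}]\le C_1$ for an absolute constant $C_1$. For $\eta\le1/8$, the inequality $e^{-a}\le1-a+\frac12a^2e^{\abs a}$ yields
\[
\frac{\int_XW_{t+1}}{\int_XW_t}=\E e^{-\eta\varphi(Z)}\le1-\frac{\eta\kappa}{16}+2C_1\eta^2 .
\]
Take $\eta=\min\{1/8,\ \kappa/(64C_1)\}$.
\end{proof}

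We next show that the rewards collected by a good point absorb the quantization errors at that point.

\begin{lemma}\label{lem:survive}
We have $\E\tau\le Cd\Lambda$, and $\E N_J(\bar y)\le C\Lambda$ for every $y\in G$.
\end{lemma}
\begin{proof}
Let $j(t)$ be the block of round $t$. For $y\in G$, put
\[
R(y)=\E\sum_{t\le\tau}\abs{\ip{b_t}{\bar y}},\qquad D(y)=\E\sum_{t\le\tau}N_{j(t)}(\bar y).
\]
Both are finite. Indeed, $S_t\succeq(\min W_t/\max W_t)\,S_1$ and $S_1\succ0$. So Lemma~\ref{lem:progress}(b) and induction on $t\le T$ bound $b_t$, $\hat b_t$ and $\log W_{t+1}$ by constants that depend only on $X$ and $T$. Lemma~\ref{lem:quantize}(a) and induction on $j$ then do the same for $\tilde b_t$ and $N_j$.

Summing line 12 over the blocks, and using $N_0(\bar y)\le1$, gives
\begin{equation}\label{eq:normsum}
n\sum_{j=0}^JN_j(\bar y)\le2n+2\sum_{t\le\tau}\abs{\ip{\tilde b_t}{\bar y}} .
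\end{equation}
The expectation of the left side is at least $D(y)$. By Lemma~\ref{lem:progress}(a), the expectation of the right side is at most $2n+2R(y)+2\delta D(y)$. Hence
\begin{equation}\label{eq:D}
D(y)\le4\,(n+R(y)).
\end{equation}
By~\eqref{eq:valid}, $\varphi(\ip{b_t}{\bar y})=-\abs{\ip{b_t}{\bar y}}$ in active rounds. Write $W=W_{\tau+1}$. Since $\varphi$ is $2$-Lipschitz, Lemma~\ref{lem:progress}(a) and~\eqref{eq:D} give
\begin{equation}\label{eq:reward}
\E\log W(y)\ge\eta\big(R(y)-2\delta D(y)\big)\ge\eta\big(\tfrac12R(y)-n\big).
\end{equation}

Fix $y\in G$ and integrate $W$ over $(y+G)/2$, which has volume $(\eps/2)^d\vol X$. By Jensen's inequality and the concavity of $\log W$,
\[
\log\frac{\int_XW}{\vol X}\ge-d\Lambda+\tfrac12\log W(y)+\tfrac12\avg_{y'\in G}\log W(y').
\]
The left side is at most $-\eta\kappa\tau/32$ by Lemma~\ref{lem:progress}(c). Taking expectations and using~\eqref{eq:reward} at $y$ and at every $y'$, we obtain
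\[
\frac{\eta\kappa}{32}\,\E\tau+\frac\eta4\,R(y)\le d\Lambda+\eta n .
\]
So $\E\tau$ and $R(y)$ are at most $Cd\Lambda$. By~\eqref{eq:D}, so is $D(y)$. The bound on $\E N_J(\bar y)$ now follows from~\eqref{eq:normsum}.
\end{proof}

The following lemma bounds the cost of a block. It holds for an arbitrary sequence of vectors.

\begin{lemma}\label{lem:code}
Let $N$ be a norm on $\R^n$, let $\tilde b_1,\dots,\tilde b_m\in\R^n$ with $m\le n$, and put $N'(v)=\frac12N(v)+\frac1n\sum_t\abs{\ip{\tilde b_t}v}$. Let $B,B'$ be the unit balls, $L=L(B)$ and $L'=L(B')$. Let $\rho_1,\dots,\rho_m$ be the predictors~\eqref{eq:predictor} for the prior $\pi$ with independent columns uniform on $2B$. Then
\[
\sum_{t=1}^m-\log\big(\delta^n\det(L)\,\rho_t(\tilde b_t)\big)\le Cn^2+n\log\frac{\vol B}{\vol B'}+n\log\frac{\det L'}{\det L}.
\]
\end{lemma}
\begin{proof}
The product of the predictors telescopes:
\[
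\prod_{t=1}^m\rho_t(\tilde b_t)=\int\big(2^{-n}\abs{\det V}\big)^m\exp\Big(-\sum_{t=1}^m\norm{V^\top\tilde b_t}_1\Big)\,d\pi(V).
\]
Let $\mathcal V$ be the set of matrices with all columns in $B'$ and $\abs{\det V}\ge4^{-n}/\det L'$. Since $B'\subset2B$, Lemma~\ref{lem:bases} gives
$\pi(\mathcal V)\ge\big(8^{-n}\vol B'/\vol B\big)^n$.
If $V\in\mathcal V$ has columns $v_1,\dots,v_n$, then
\[
\sum_t\norm{V^\top\tilde b_t}_1=\sum_i\sum_t\abs{\ip{\tilde b_t}{v_i}}\le\sum_inN'(v_i)\le n^2 .
\]
Restricting the integral to $\mathcal V$ bounds the sum in the lemma by
\[
n\log\frac{8^n\vol B}{\vol B'}+n^2+m\log\frac{(8/\delta)^n\det L'}{\det L}.
\]
The inclusion $B'\subset2B$ also gives $\det L'\ge2^{-n}\det L$. So the last logarithm is nonnegative, and we may replace $m$ by $n$.
\end{proof}

Finally, we need many bases with large determinant. The first step of the proof is the classical Dvoretzky--Rogers selection.

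\begin{lemma}\label{lem:bases}
Let $B\subset\R^n$ be an origin-symmetric convex body. If $V$ has independent columns uniform on $B$, then $\abs{\det V}\ge4^{-n}/\det L(B)$ with probability at least $4^{-n^2}$.
\end{lemma}
\begin{proof}
After a linear map, we may assume that $L(B)=I$. In Fact~\ref{fact:john}, taking traces gives $\sum_ic_i=n$. For an orthogonal projection $P$ of rank $r$, we have $\sum_ic_i\norm{Pv_i}^2=r$, so some $v_i$ has $\norm{Pv_i}^2\ge r/n$. Choose $n$ vectors in turn, each time projecting away the span of the earlier ones. This gives a matrix with columns in $B$ and absolute determinant at least $\sqrt{n!/n^n}\ge2^{-n}$.

Now replace its columns one at a time by uniform points of $B$. At each step the determinant is a linear function $\psi$ of the column being replaced. Let $v^\circ$ maximize $\psi$ on $B$. By symmetry, $\psi(v^\circ)=\max_B\abs\psi$, which is at least the current absolute determinant. On the set $\frac34v^\circ+\frac14B\subset B$ we have $\psi\ge\psi(v^\circ)/2$. So, with conditional probability at least $4^{-n}$, the step loses at most a factor $2$. The lemma follows after $n$ steps.
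\end{proof}

\subsection{Proof of Theorem~\ref{thm:upper}}\label{app:upper}
\begin{proof}
Rescaling $f$ changes no comparison, so assume again that $\min f=0$ and $\max f=1$. In round $t$, the algorithm can compute
\[
\alpha_t=\frac1{40t^2},\qquad\beta_t=\frac{\kappa\delta\alpha_t}{6n^2},\qquad
\gamma_t=\beta_t\,\frac{\eps\sqrt{\lambda_{\min}(\Sigma_t)}}{\diam X}.
\]
Run Algorithm~\ref{alg:main}, answering each sign query by the comparison of Lemma~\ref{lem:difference} with parameters $r_t,\alpha_t,\gamma_t$. Ties, and queries with $u=0$, count as positive. As soon as $x_t$ is drawn, compare it with the best point so far and keep the better one. When a fixed budget of comparisons is exhausted, return the point kept. All steps are well defined whatever the answers are.

Couple this run with an ideal run that uses exact sign queries and the same randomness. Consider a round $t$ of the ideal run such that none of $x_1,\dots,x_t$ is $\eps$-optimal. Then $\norm{g_t}\diam X\ge f(x_t)>\eps$, and so $\gamma_t\le\beta_t\norm{g_t}_{\Sigma_t}$. We bound the conditional probability that the round makes a query $u$ with $\abs{\ip{g_t}u}\le\gamma_t$.

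In line 7, $O_t\omega_i$ is uniform on the unit sphere. A coordinate of such a vector lies in $[-\beta_t,\beta_t]$ with probability at most $\beta_t\sqrt d$. So these queries contribute at most $2d^{3/2}\beta_t$.

In lines 8 and 9, by~\eqref{eq:scale} and~\eqref{eq:threshold}, such a query requires a coordinate of $L_j^{-1}b_t$ or of $M_t^{-1}b_t$ to be within $\beta_t/\kappa$ of its grid. Each of these $2n$ grids has spacing $\delta$ and a uniform shift. So these queries contribute at most $4n\beta_t/(\kappa\delta)$.

The two contributions sum to at most $\alpha_t$. The event of Lemma~\ref{lem:difference} also fails with probability at most $\alpha_t$. Hence, with probability at least $1-2\sum_t\alpha_t\ge9/10$, the two runs agree until an $\eps$-optimal point is drawn. By Theorem~\ref{thm:sign} and Markov's inequality, with probability at least $9/10$ the ideal run draws such a point within $Cd^2\log(1/\eps)$ queries, counting one extra comparison for each point drawn. With this budget, the output is $\eps$-optimal with probability at least $4/5$.
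\end{proof}

\begin{lemma}\label{lem:difference}
Let $f:\mu+[-2r,2r]^d\to[0,1]$ be convex, let $x$ be uniform on $\mu+[-r,r]^d$, and let $\alpha\in(0,1)$. For $l\ge1$, put $h_l=\min\{r/2,\ \alpha4^{-l}r^2/(2d)\}$. With probability at least $1-\alpha$, the following holds for all $u\neq0$ and $\gamma>0$ at once. If $l$ is the least positive integer with $2^{-l}\norm u_1\le\gamma$, and $\abs{\ip{\nabla f(x)}u}>\gamma$, then
\[
\sign\big(f(x+h_lu/\norm u_1)-f(x)\big)=\sign\ip{\nabla f(x)}u .
\]
\end{lemma}
\begin{proof}
For $h\le r/2$, let $\Delta_h(x)=\sum_{i=1}^d\big(f(x+he_i)+f(x-he_i)-2f(x)\big)$. The remainder $f(x+v)-f(x)-\ip{\nabla f(x)}v$ is convex and nonnegative in $v$. On $\{\norm v_1\le h\}$ it is largest at some $\pm he_i$, so there it is at most $\Delta_h(x)$.

A convex function $\psi:[-2r,2r]\to[0,1]$ is $(2/r)$-Lipschitz on $[-3r/2,3r/2]$. Therefore
\[
\int_{-r}^r\big(\psi(s+h)+\psi(s-h)-2\psi(s)\big)\,ds
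=\Big(\int_{r-h}^r-\int_{-r-h}^{-r}\Big)\big(\psi(s+h)-\psi(s)\big)\,ds\le\frac{4h^2}r .
\]
Applying this along each coordinate gives $\E\Delta_h(x)\le2dh^2/r^2$. By Markov's inequality, $\Pro(\Delta_{h_l}(x)>2^{-l}h_l)\le\alpha2^{-l}$. So with probability at least $1-\alpha$ none of these events occurs. In that case,
\[
0\le\frac{\norm u_1}{h_l}\big(f(x+h_lu/\norm u_1)-f(x)\big)-\ip{\nabla f(x)}u\le2^{-l}\norm u_1\le\gamma ,
\]
which gives the claim.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:lower}}\label{app:lower}
Let $K=k^2$, and let $A$ be uniform on $[0,1]^K$. We call the vectors $a_1,\dots,a_k$ the \emph{groups} of coordinates of $A$. Suppose that a randomized algorithm succeeds with $T$ comparisons. By fixing its randomness, we obtain a deterministic algorithm that succeeds on $f_A$ with probability at least $2/3$ over $A$. It has at most $3^T$ transcripts, and each transcript determines the queries and the output.

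For each transcript, form a list of affine functions of $A$. The list contains
\begin{itemize}
\item the functions $\ell_i(x;A)-\ell_{i'}(x';A)$, for every queried pair $(x,x')$ and all $i,i'\le k$, except those that are constant in $A$;
\item the functions $A_s$ and $1-A_s$, for each of the $K$ coordinates $A_s$.
\end{itemize}
A list has at most $m=K(T+2)$ members, and each member depends on at most two groups. Almost surely, no member of any list vanishes at $A$. Let $\mathcal L(A)$ be the list of the transcript that $A$ produces, and define
\[
H=H(A)=\sum_{\psi\in\mathcal L(A)}\frac{\nabla\psi\,\nabla\psi^\top}{\psi(A)^2}\in\R^{K\times K}.
\]
This is the Hessian of the logarithmic barrier of the list. Let $H_{ii}$ be its $k\times k$ diagonal block for the group $a_i$.

\begin{proof}[Proof of Theorem~\ref{thm:lower}]
By Lemma~\ref{lem:pinned}, with probability at least $3/5$ we have $\det H_{ii}\ge(d^4\sqrt\eps)^{-k}$ for all $i$. The functions $A_s$ and $1-A_s$ contribute to $H$ a diagonal matrix that dominates $I$. So Lemma~\ref{lem:twogroups} applies, and on this event
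\begin{equation}\label{eq:bigdet}
\det H\ge(d^4\sqrt\eps)^{-K/2}.
\end{equation}

Next we limit the scales at which the listed functions can lie. For a nonconstant affine $\psi$, conditioning on all coordinates except the one with the largest coefficient gives $\Pro(\abs{\psi(A)}<\theta\norm{\nabla\psi}_1)\le2K\theta$. Take $\theta=1/(20Km3^T)$. With probability at least $9/10$,
\begin{equation}\label{eq:notzero}
\abs{\psi(A)}\ge\theta\norm{\nabla\psi}_1\quad\text{for every member $\psi$ of every list.}
\end{equation}
Call a signed dyadic interval $\pm[2^l,2^{l+1})$, $l\in\Z$, \emph{admissible} for $\psi$ if it contains a value that $\psi$ takes on $[0,1]^K$ and whose absolute value is at least $\theta\norm{\nabla\psi}_1$. The values of $\psi$ on the cube form an interval of length $\norm{\nabla\psi}_1$. Either they all have absolute value at most $2\norm{\nabla\psi}_1$, or they have one sign and differ by a factor of at most $2$. In both cases, there are at most $r=2\log_2(8/\theta)$ admissible intervals.

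Define a \emph{box} by choosing a transcript, $K$ members $\psi_1,\dots,\psi_K$ of its list with linearly independent gradients, and an admissible interval for each. The box is the set of points of $\R^K$ at which each $\psi_s$ lies in its interval. There are at most $3^T(mr)^K$ boxes, and they do not depend on $A$.

With probability at least $1/2$, both~\eqref{eq:bigdet} and~\eqref{eq:notzero} hold. In that case, the Cauchy--Binet formula gives $\psi_1,\dots,\psi_K\in\mathcal L(A)$ with
\[
\frac{\det(\nabla\psi_1,\dots,\nabla\psi_K)^2}{\prod_s\psi_s(A)^2}\ge m^{-K}\det H .
\]
The dyadic interval containing $\psi_s(A)$ is admissible and has length at most $\abs{\psi_s(A)}$. So $A$ lies in a box of volume at most
\[
\frac{\prod_s\abs{\psi_s(A)}}{\abs{\det(\nabla\psi_1,\dots,\nabla\psi_K)}}\le m^{K/2}(\det H)^{-1/2}\le\big(\sqrt m\,d\,\eps^{1/8}\big)^K .
\]
Boxes this small thus cover at least half of the unit cube. Therefore
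\[
\tfrac12\le3^T\big(m^{3/2}\,r\,d\,\eps^{1/8}\big)^K .
\]

If $T\ge d^2\log(1/\eps)$, we are done. Otherwise $m^{3/2}rd\le(d\log(1/\eps))^{C}$, which is at most $\eps^{-1/16}$ when $\eps\le d^{-C_0}$ and $C_0$ is large enough. Then $T\log3\ge\frac K{16}\log(1/\eps)-\log2$. Since $K\ge d^2/9$, the theorem follows.
\end{proof}

The next lemma shows that success confines each group when the others are held fixed.

\begin{lemma}\label{lem:pinned}
If $\eps\le d^{-C_0}$ and $C_0$ is large enough, then with probability at least $3/5$ we have $\det H_{ii}\ge(d^4\sqrt\eps)^{-k}$ for every $i\le k$.
\end{lemma}
\begin{proof}
We first locate the minimizer. Put $w^\star=-\frac1{2k^2}\sum_ia_i$. Bounding the maximum in~\eqref{eq:hard} below by the average gives
\[
f_A(u,w)\ge\tfrac12\norm{w-w^\star}^2-\tfrac12\norm{w^\star}^2 .
\]
Equality holds at $w=w^\star$ and $u_i^\star=-\frac1{2k}\ip{a_i-\frac1k\sum_la_l}{w^\star}$, where all the pieces are equal. Since $\norm{w^\star}\le1/2$ and $\norm{u^\star}\le1/4$, this point lies in $X$. Hence $f_A(u,w)-\min_Xf_A\ge\frac12\norm{w-w^\star}^2$.

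On the ball of radius $d$, the values of $f_A$ lie in $[-3d/2,\ 3d/2+d^2/2]$. So $\max_Xf_A-\min_Xf_A\le2d^2$, and an $\eps$-optimal output satisfies $\norm{w-w^\star}\le2d\sqrt\eps$. Given the output and all groups except $a_i$, this confines $a_i$ to a ball of radius $4k^2d\sqrt\eps\le d^3\sqrt\eps$. The volume of that ball is at most $\beta=(2d^3\sqrt\eps)^k$.

Fix $i$ and the other groups. The transcripts partition the cube of possible $a_i$ into parts. At most $\beta^{-1/2}$ parts have volume at least $\sqrt\beta$. In each part, the algorithm succeeds on a set of volume at most $\beta$. So the probability that it succeeds while $a_i$ lies in such a large part is at most $\sqrt\beta$. By a union bound, with probability at least $2/3-k\sqrt\beta\ge3/5$, every $a_i$ lies in a part of volume less than $\sqrt\beta$.

It remains to relate these volumes to $H$. If $v^\top Hv<1$, then $\abs{\ip{\nabla\psi}v}<\abs{\psi(A)}$ for all $\psi\in\mathcal L(A)$. So every member of the list has the same sign at $A+v$ as at $A$. In particular, $A+v\in[0,1]^K$. Moreover,
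\[
\sign\big(f_A(x)-f_A(x')\big)=\max_i\min_{i'}\ \sign\big(\ell_i(x;A)-\ell_{i'}(x';A)\big).
\]
By induction on the queries, $A+v$ produces the same transcript as $A$. Taking $v$ supported on group $i$, the part containing $a_i$ contains a translate of the ellipsoid $\{v_i:v_i^\top H_{ii}v_i<1\}$. The volume of this ellipsoid is at least $k^{-k/2}(\det H_{ii})^{-1/2}$. If it is less than $\sqrt\beta$, then $\det H_{ii}\ge k^{-k}/\beta\ge(d^4\sqrt\eps)^{-k}$.
\end{proof}

For a general positive definite matrix, large diagonal blocks do not force a comparably large determinant. They do when each term involves at most two groups.

\begin{lemma}\label{lem:twogroups}
Let $H=D+\sum_sz_sz_s^\top$, where $D\succeq I$ is diagonal and each $z_s\in\R^K$ is nonzero and supported on at most two groups. Then $(\det H)^2\ge\prod_{i=1}^k\det H_{ii}$.
\end{lemma}
\begin{proof}
Let $D_i$ and $z_{s,i}$ be the restrictions of $D$ and $z_s$ to group $i$. Let $I_i$ be the set of $s$ for which $i$ is the last group in the support of $z_s$, and put $P_i=\sum_{s\in I_i}z_{s,i}z_{s,i}^\top$. Define $P_i'$ in the same way, with the first group in place of the last. For $v=(v_1,\dots,v_k)$,
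\[
v^\top Hv=\sum_{i=1}^kF_i(v),\qquad F_i(v)=v_i^\top D_iv_i+\sum_{s\in I_i}\ip{z_s}v^2 .
\]
The function $F_i$ depends only on $v_1,\dots,v_i$. As a function of $v_i$, it is a nonnegative quadratic with quadratic part $D_i+P_i$. Hence $\int e^{-\pi F_i(v)}\,dv_i\le\det(D_i+P_i)^{-1/2}$. Integrating over $v_k,v_{k-1},\dots,v_1$ in this order gives
\[
(\det H)^{-1/2}=\int e^{-\pi v^\top Hv}\,dv\le\prod_i\det(D_i+P_i)^{-1/2}.
\]
So $\det H\ge\prod_i\det(D_i+P_i)$. Reversing the order of the groups gives $\det H\ge\prod_i\det(D_i+P_i')$.

Every group in the support of $z_s$ is its first or its last. Therefore $H_{ii}\preceq D_i+P_i+P_i'$. Since $(D_i+P_i)^{-1}\preceq D_i^{-1}$,
\[
\frac{\det(D_i+P_i+P_i')}{\det(D_i+P_i)}=\det\big(I+P_i'^{1/2}(D_i+P_i)^{-1}P_i'^{1/2}\big)\le\frac{\det(D_i+P_i')}{\det D_i}\le\det(D_i+P_i').
\]
Thus $\det H_{ii}\le\det(D_i+P_i)\det(D_i+P_i')$. Taking the product over $i$ completes the proof.
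\end{proof}

\end{document}
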